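# A Simple Factor 2 Approximation Algorithm for the Metric Fault–Tolerant Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In metric fault–tolerant facility location, each demand point $j$ needs $r_j$ distinct open facilities and pays a weighted sum of its distances to them. The weights are non-negative and do not increase from the nearest facility to the farthest. Guha, Meyerson and Munagala proved that this problem has a polynomial time 2.408 approximation. We give a short, self-contained proof of their theorem, with factor 2. The algorithm is deterministic, allows different requirements for different demand points, and is measured against the same linear program. It groups whole facilities into disjoint bundles of fractional mass between $1/2$ and $1$, doubles the fractional solution, and rounds it without increasing one explicit polynomial.

## 1 Introduction

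A network that must survive failures should give each user several servers, so that a farther one can take over when the nearer ones are down. Fault–tolerant facility location asks where to put these servers. Guha, Meyerson and Munagala [6] gave the first constant factor approximation for the metric problem with non-increasing weights, and their strongest theorem gives the factor 2.408.

The difficulty in rounding the linear program is that the facilities serving a demand point must be *distinct*. The usual method forms clusters holding one unit of fractional facility and opens a facility in each. Getting exactly one unit means splitting facilities, and then two clusters may choose the same facility. Earlier proofs enforce distinctness by rearranging assignments during the rounding [6], or by building a hierarchy of clusters [2].

We observe that the difficulty disappears if we only ask for *half* a unit. A minimal set of facilities with mass at least $1/2$ has mass at most $1$. The upper bound lets a ball of mass $r-1/2$ meet $r$ disjoint such sets. The lower bound lets the doubled fractional solution pay for a facility in each set. No facility is split, so distinctness is automatic.

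These sets give every demand a backup within a known radius. Below that radius, we bound the assignment cost using the inequality $\mathbf 1[X<r]\le 4^{\,r-1-X}$, where $X$ is the number of open facilities in a ball. The bound is a polynomial in the facility variables, and it can be rounded two variables at a time.

The result is a deterministic factor 2 approximation for the problem of [6] (Theorem 4.1). The proof needs no uncrossing, greedy augmentation, duality or probability. Its only external ingredient is that linear programs can be solved in polynomial time. The contribution is the simplicity of the argument; the randomized algorithm of [2] has a better ratio.

## 2 Problem Statement

The input consists of facilities $\mathcal F$ and demand points $\mathcal D$ in a finite metric space with distance $c$. Facility $i$ has an opening cost $f_i\ge 0$. Demand point $j$ has an integer requirement $1\le r_j\le|\mathcal F|$ and weights $w_j^{(1)}\ge\dots\ge w_j^{(r_j)}\ge 0$. All numbers are rational. We call a pair $(j,r)$ with $1\le r\le r_j$ a *copy* of $j$.

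A solution is a set $S\subseteq\mathcal F$ with $|S|\ge\max_j r_j$. Let $d_j^{(r)}(S)$ be the $r$th smallest of the distances $c_{ij}$, $i\in S$. We want to minimize

$$\mathrm{cost}(S)=\sum_{i\in S}f_i+\sum_{j,r}w_j^{(r)}d_j^{(r)}(S).$$

We use the relaxation of [6]:

$$\text{Minimize}\quad\sum_i f_iy_i+\sum_{i,j,r}w_j^{(r)}c_{ij}x_{ij}^{(r)}$$

$$\begin{array}{rcll}\sum_i x_{ij}^{(r)}&\ge&1&\forall j,r\\ \sum_r x_{ij}^{(r)}&\le&y_i&\forall i,j\\ x_{ij}^{(r)},\ y_i&\in&[0,1]&\forall i,j,r.\end{array}$$

Fix an optimal solution $(x,y)$, and let $F^*$ and $C^*$ be the first and second sums in its objective value. Every solution $S$ gives a feasible point of value $\mathrm{cost}(S)$, so $F^*+C^*$ is a lower bound on the optimum.

### 2.1 Previous Results

Jain and Vazirani [10] introduced the problem with equal weights and obtained a ratio logarithmic in the largest requirement. The proof in [6] sorts, filters and scales the fractional assignments, and then rounds them by splitting facilities and uncrossing neighborhoods. This gives the factor 4, or 3.16 with a random filtering threshold. The factor 2.408 needs a further greedy phase, whose analysis is completed by reference to Guha and Khuller [5].

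From [6] we keep the idea of processing the copies in increasing order of a filtering radius. It goes back to Lin and Vitter [11] and to Shmoys, Tardos and Aardal [13]. Using a cluster only as a backup for nearer facilities is due to Chudak and Shmoys [4]. Our rounding step is the pipage rounding of Ageev and Sviridenko [1], which Sviridenko [14] applied to a scaled solution of ordinary facility location. Our polynomial is a pessimistic estimator in the sense of Raghavan [12]. Harvey and Olver [9] study the combination of such estimators with pipage rounding in general.

### 2.2 Subsequent Work

Two later algorithms improve on the ratio of [6]. Swamy and Shmoys [15] obtain 2.076 by clustered randomized rounding, and they also use pipage rounding. Their analysis rests on complementary slackness and must control negative terms in the dual objective.

Byrka, Srinivasan and Swamy [2] obtain 1.7245 in expectation, stated for unit weights. Theirs is the closest work to ours: they scale the solution, form inclusion-minimal clusters, and round inside them. Their clusters form a laminar family, and fully open but partly used facilities need separate treatment. Their cost bound rests on a theorem comparing dependent with independent rounding. In our proof, disjoint bundles replace the laminar family, and bounds on the function $4^{-s}$ replace the comparison theorem.

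Disjoint bundles of mass exactly one, made of split facilities, were used by Yan and Chrobak [16] for the variant in which a location may be opened repeatedly. Hajiaghayi, Hu, Li, Li and Saha [7] used them for fault–tolerant $k$-median, and the counting in Lemma 4.1 is of the same kind. The paper [7] also gives a constant factor for facility location with arbitrary weights, through a stronger relaxation that expresses distances in terms of balls. Bundles of mass between $1/2$ and $1$ occur in ordinary $k$-median rounding [3]. For the special case $r_j\equiv1$, the threshold $1.463\ldots$ of [5] has recently been attained; see [8].

## 3 The Structure of the Fractional Solution

We first bound the fractional assignment cost from below in terms of $y$ alone. After this section $x$ is not used. Call $y(U)=\sum_{i\in U}y_i$ the *mass* of $U\subseteq\mathcal F$, and write $u^+=\max\{u,0\}$. For $t\ge0$ let

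$$B_j(t)=\{i\in\mathcal F: c_{ij}\le t\},\qquad m_j(t)=y(B_j(t)).$$

The constraints imply $m_j(t)\ge r_j$ for large $t$, so the following quantities are finite.

**Definition 3.1** *The shortfall of copy $(j,r)$ at radius $t$, and its fractional distance, are*

$$g_j^{(r)}(t)=\min\{1,(r-m_j(t))^+\},\qquad L_j^{(r)}=\int_0^\infty g_j^{(r)}(t)\,dt.$$

*Its inner and outer radii are*

$$\rho_j^{(r)}=\min\{t\ge0: m_j(t)\ge r-1\},\qquad R_j^{(r)}=\min\{t\ge 0: m_j(t)\ge r-\tfrac12\}.$$

The shortfall is $1$ below the inner radius and exceeds $1/2$ below the outer radius. In particular,

$$R_j^{(r)}\le 2L_j^{(r)}.\tag{1}$$

**Lemma 3.1** $\sum_{j,r}w_j^{(r)}L_j^{(r)}\le C^*$.

**Proof:** Fix $j$ and $k\le r_j$. The first $k$ copies of $j$ have total assignment at least $k$, of which at most $m_j(t)$ lies in $B_j(t)$. Hence

$$\sum_{r\le k}\ \sum_{i:\,c_{ij}>t}x_{ij}^{(r)}\ \ge\ (k-m_j(t))^+=\sum_{r\le k}g_j^{(r)}(t).$$

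Integrating over $t\ge 0$ gives $\sum_{r\le k}\sum_i c_{ij}x_{ij}^{(r)}\ge\sum_{r\le k}L_j^{(r)}$. Multiply this by $w_j^{(k)}-w_j^{(k+1)}\ge0$, where $w_j^{(r_j+1)}=0$, and sum over $k$ and $j$. ■

## 4 The Algorithm

Phase 1 builds disjoint sets of facilities, called *bundles*. Phase 2 opens a set of facilities that includes one from every bundle.

### 4.1 Phase 1: Bundling

Start with no bundles. Process the copies $(j,r)$ in non-decreasing order of $R_j^{(r)}$, applying the following rule to each.

> While the ball $B_j(R_j^{(r)})$ meets fewer than $r$ bundles, create a new bundle: an inclusion-minimal set of mass at least $1/2$ among the facilities of this ball that are not yet in a bundle.

**Lemma 4.1** *The rule can always be carried out. If $S\subseteq\mathcal F$ meets every bundle, then $S$ is a solution and $d_j^{(r)}(S)\le 3R_j^{(r)}$ for every copy $(j,r)$.*

**Proof:** Every bundle has mass at most $1$. This is clear for a single facility. Any larger bundle is the union of two proper subsets, and by minimality each of them has mass less than $1/2$.

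Consider the turn of $(j,r)$, and put $R=R_j^{(r)}$. The ball $B_j(R)$ has mass at least $r-1/2$. If it meets at most $r-1$ bundles, its unbundled facilities have mass at least $1/2$, so a new bundle exists.

When the turn ends, at least $r$ bundles meet $B_j(R)$. By the processing order, each lies in a ball of radius at most $R$, and so has diameter at most $2R$. All their facilities are therefore within distance $3R$ of $j$. These bundles are disjoint, so they contain $r$ distinct facilities of $S$. ■

### 4.2 Phase 2: Scaling and Rounding

We start from the doubled solution $\hat y_i=\min\{1,2y_i\}$. Every bundle $U$ satisfies

$$\hat y(U)\ge1,\tag{2}$$

because either $\hat y_i=1$ for some $i\in U$, or $\hat y(U)=2y(U)$. The rounding is guided by the following function.

**Definition 4.1** *For $z\in[0,1]^{\mathcal F}$, let*

$$\phi_j^{(r)}(z)=\rho_j^{(r)}+\int_{\rho_j^{(r)}}^{3R_j^{(r)}}4^{\,r-1}\prod_{i\in B_j(t)}\Bigl(1-\tfrac34z_i\Bigr)\,dt,$$

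$$\Phi(z)=\sum_i f_iz_i+\sum_{j,r}w_j^{(r)}\phi_j^{(r)}(z).$$

The radii are determined by $y$ and do not depend on $z$. Each integral is thus a non-negative combination of at most $|\mathcal F|+1$ products. We show that $\Phi$ starts small, need not grow during rounding, and bounds the final cost. When a copy $(j,r)$ is fixed we drop its indices.

**Lemma 4.2** $\Phi(\hat y)\le2(F^*+C^*)$.

**Proof:** First, $1-\frac34\hat y_i\le4^{-y_i}$ for every $i$. If $y_i\ge1/2$, the left side is $1/4$, and $y_i\le1$. Otherwise it is $1-\frac32y_i\le e^{-3y_i/2}$, and $e^{3/2}>4$.

Fix a copy $(j,r)$. For $t\ge\rho$ put $s=m_j(t)-(r-1)\ge0$, so that $g(t)=(1-s)^+$. By the first paragraph, the integrand of $\phi(\hat y)$ is at most $4^{-s}$. There are two cases.

*Case 1: $t<R$.* Here $s\le1/2$. The convex function $4^{-s}$ agrees with $1-s$ at $s=0$ and $s=1/2$, so $4^{-s}\le g(t)$.

*Case 2: $t\ge R$.* If $s\le1$, convexity gives $4^{-s}\le1-\frac34s$. If $s\ge1$, then $4^{-s}\le\frac14$. Either way, $4^{-s}\le g(t)+\frac14$.

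Since $g=1$ on $[0,\rho)$, these bounds and (1) give

$$\phi(\hat y)\le\int_0^{3R}g(t)\,dt+\frac{3R-R}{4}\le L+\frac R2\le2L.$$

Sum over the copies with their weights, and use Lemma 3.1 and $\sum_if_i\hat y_i\le2F^*$. ■

Now set $z=\hat y$ and perform the following two steps. A coordinate is *fractional* if it lies strictly between $0$ and $1$.

- **Step A – Rounding within bundles:** While some bundle has two fractional coordinates $z_i$ and $z_{i'}$, consider the segment of $[0,1]^{\mathcal F}$ obtained by varying these two with their sum fixed. Move $z$ to an endpoint of the segment with the smaller value of $\Phi$.

- **Step B – Rounding the rest:** Set each remaining fractional coordinate, in turn, to whichever of $0$ and $1$ gives the smaller value of $\Phi$.

Ties are broken arbitrarily. We open $S=\{i:z_i=1\}$.

**Lemma 4.3** *The rounding makes at most $|\mathcal F|$ moves, none of which increases $\Phi$. The set $S$ meets every bundle.*

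**Proof:** Each move makes a fractional coordinate integral, and integral coordinates never change. This bounds the number of moves.

In Step A, replace $(z_i,z_{i'})$ by $(z_i+\varepsilon,z_{i'}-\varepsilon)$. A product in $\Phi$ that involves both coordinates is quadratic in $\varepsilon$. The coefficient of $\varepsilon^2$ is $-\frac9{16}$ times its other factors, which are positive. All other terms of $\Phi$ are affine in $\varepsilon$. So $\Phi$ is concave on the segment and attains its minimum at an endpoint. The same holds in Step B, since $\Phi$ is affine in each single coordinate.

Step A preserves $z(U)$ for each bundle $U$, and $z(U)\ge1$ by (2). When Step A ends, $U$ has at most one fractional coordinate. It must therefore have a coordinate equal to $1$. ■

**Lemma 4.4** *The final vector $z$ satisfies $\mathrm{cost}(S)\le\Phi(z)$.*

**Proof:** Fix a copy $(j,r)$ and let $d=d_j^{(r)}(S)$. By Lemmas 4.1 and 4.3, $d\le3R$. Since $z$ is integral, the integrand of $\phi(z)$ equals $4^{\,r-1-|S\cap B_j(t)|}$. This is always positive. It is at least $1$ for $t<d$, because $B_j(t)$ then contains at most $r-1$ facilities of $S$. Hence

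$$\phi(z)\ge\rho+(d-\rho)^+\ge d.$$

Sum over the copies with their weights, and add $\sum_if_iz_i=\sum_{i\in S}f_i$. ■

The theorem now follows.

**Theorem 4.1** *Metric fault–tolerant facility location, with arbitrary requirements and non-negative, non-increasing weights, has a deterministic polynomial time algorithm that returns a solution of cost at most $2(F^*+C^*)$. In particular, it has a factor $2$, and hence a factor $2.408$, approximation algorithm.*

**Proof:** The set $S$ is a solution by Lemmas 4.1 and 4.3. Lemmas 4.4, 4.3 and 4.2 give

$$\mathrm{cost}(S)\le\Phi(z)\le\Phi(\hat y)\le2(F^*+C^*).$$

The linear program has polynomial size. Phase 1 creates at most $|\mathcal F|$ bundles, each found by deleting facilities one at a time while the mass stays at least $1/2$. Phase 2 evaluates $\Phi$ at most $2|\mathcal F|$ times. If $q$ is a common denominator of the $y_i$, all coordinates of $z$ remain multiples of $1/q$. Each evaluation can therefore be done exactly in polynomial time. ■
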